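# The exact trade-off between regret and efficiency in gain estimation of linear dynamical systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that estimates the $\mathcal H_\infty$-norm of a system by searching for its worst-case input can be judged by its regret or by the error of its final estimate. On a fixed frequency grid these goals are compatible. We show that they conflict once the grid is removed, and we determine the trade-off exactly. The system has $m$ inputs, the noise is colored, and the agent may apply any adaptive input of unit average power along one trajectory of length $T$. For any smooth parametric model that leaves the response at the peak unconstrained, the locally minimax pairs of regret and mean-squared error are given by a convex input-design problem. For a rational system and no model, the solution is explicit in the noise level $\sigma$ at the peak. The smallest regret is $(1+\sqrt2(m-1))\,\sigma\sqrt T$, and every agent attaining it has a mean-squared error of at least $1+m/2$ times the Cramér–Rao bound. A model-free algorithm attains the whole frontier.

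## 1 INTRODUCTION

Robust control guarantees are stated in terms of the largest gain, or $\mathcal H_\infty$-norm, of the modelling error [2]. This gain can be estimated by steering the input towards the signal that the system amplifies most and measuring the amplification. Müller and Rojas [1] cast the search as a bandit whose arms are finitely many frequencies, and they proved that Thompson Sampling has optimal regret.

Their work leaves three connected questions. The first, posed in their Section 6, is whether regret-optimal algorithms lead to asymptotically efficient estimates of the gain. The second is what happens without the grid, which leaves a discretization error that no amount of data removes. The third is how much an agent gains from knowing a model structure.

In this work we answer all three in the local asymptotic minimax sense. The mechanism is as follows. Near the peak, the gain falls quadratically. Deviations from the best input that cost $J/2$ in regret locate the peak with variance $\sigma^2/J$, and this uncertainty costs a further $T\sigma^2/(2J)$. Small regret therefore requires $J$ of order $\sqrt T$. The remaining error in the location then lowers the measured gain by a random amount of order $T^{-1/2}$, which is as large as the measurement error. The main task is to show that no adaptive input and no estimator can avoid this loss, and to find its exact size.

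**Our contributions:**

1. the exact set of attainable pairs of regret and estimation error for smooth models of multivariable systems (Theorems 1 and 2);
2. a necessary and sufficient condition for efficiency to be compatible with $O(\sqrt T)$ regret (Corollary 1);
3. a closed form for the model-free case, where the best efficiency of a regret-optimal agent is $2/(m+2)$, together with an optimal algorithm that knows neither the system nor the noise (Theorems 3 and 4);
4. an exact measure of the value of a model, showing in particular that a slightly overestimated filter order is worth nothing (Theorem 4 and Corollary 2).

Section 2 formulates the problem and Section 3 proves the lower bound. Section 4 analyzes sinusoidal experiments, which are shown to be optimal in Section 5. Section 6 treats the model-free case and an example, and Section 7 concludes.

### 1.1 Related work

Gain estimation by power iterations was proposed in [3] and analyzed under noise in [4]. The bandit formulation appears in [5], and optimal logarithmic regret on a grid is proved in [1] and [6]. Tu, Boczar and Recht [7] give minimax lower bounds, up to constant factors, for finite impulse response (FIR) filters. They identify the continuum of frequencies as the obstacle to applying bandit results. None of these works relates regret to efficiency off the grid.

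The balance between $J$ and $T/J$ is the known cause of $\sqrt T$ regret in continuum-armed bandits [8], dynamic pricing [9] and adaptive control [10]. The advantage of exploring at the start is derived in [11] under an idealized efficiency assumption, and sharp regret constants for such probing schemes are studied in [12]. Our model-free algorithm uses the finite differences of Kiefer and Wolfowitz [13]. Designing inputs through their spectrum is standard [14], and the duality in Corollary 2 goes back to Elfving [15].

Trade-offs between regret and inference in bandits are studied in [16] and [17]. Estimation of an optimal value without a regret constraint is treated in [18] and [19]. To our knowledge, the exact joint region for regret and the error in the optimal value has not been determined for dynamical systems, even with one input. Our lower bound follows the Bayesian method of local asymptotic minimax theory [20]. Its main new ingredients are a recentring of the input spectrum (Lemma 2) and a spectral factorization that bounds information by regret (Theorem 4).

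## 2 MODEL SETUP AND PROBLEM STATEMENT

Filters are causal and have real matrix coefficients. We write $G(\omega)=\sum_{\tau\ge0}g_\tau e^{-j\omega\tau}$, and $|\cdot|$ is the Euclidean or spectral norm. Fix $r\in(0,1)$ and call $G$ *stable* if $\|G\|:=\sum_\tau r^{-\tau}|g_\tau|<\infty$. The data satisfy

$$y_t=(Gu)_t+(Hw)_t,\qquad t=1,\dots,T,\tag{1}$$

where $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$, and the $w_t$ are independent $\mathcal N(0,I_p)$. The filters $G$, $H$ and $H^{-1}$ are stable, and all signals vanish for $t\le0$.

An *agent* knows $T$. It chooses $u_t$ from the earlier outputs and a random seed, subject to $\sum_t|u_t|^2\le T$. At the end it returns an estimate $\hat\beta$ of $\beta:=\max_\omega|G(\omega)|$. Its regret is the normalized shortfall in output energy,

$$R:=\frac1{2\beta}\Big(\beta^2T-\sum_{t=1}^T|(Gu)_t|^2\Big)\ge0.\tag{2}$$

An *arm* is a pair $q=(\omega,x)$, where $\omega\in[0,\pi]$ and $x\in\mathbb C^m$ is a unit vector modulo phase. It represents the sinusoid $\sqrt2\,\mathrm{Re}(xe^{j\omega t})$ and has gain $\gamma_G(q):=|G(\omega)x|$. The arms form a compact manifold $\mathcal A$, with boundary, of dimension $d:=2m-1$. Put

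$$\kappa(q):=\big(\beta^2-\gamma_G(q)^2\big)/\beta .$$

A sinusoid incurs regret $\kappa(q)/2$ per step. Near the peak this agrees to first order with the gap $\beta-\gamma_G(q)$ used in [1]. Agents are not restricted to sinusoids.

**Definition 1** *Let $s_1(\omega)^2\ge\dots\ge s_m(\omega)^2$ be the eigenvalues of $G(\omega)^*G(\omega)$. The system is* regular *if $s_1$ has a unique maximizer $\omega^\star$ in $[0,\pi]$, this maximizer is interior, the eigenvalue $\beta^2$ is simple there, and $\chi:=-s_1''(\omega^\star)>0$.*

Regularity persists under small $C^2$ perturbations, and we assume it throughout. Let $v=v_1,v_2,\dots,v_m$ be orthonormal eigenvectors at $\omega^\star$, and set

$$q^\star:=(\omega^\star,v),\qquad a:=G(\omega^\star)v/\beta,\qquad \sigma:=|H(\omega^\star)^*a|.$$

Let $\dot v\perp v$ be the derivative at $\omega^\star$ of a suitably phased top eigenvector $v(\omega)$. For $z\in\mathbb R\times\mathbb C^{m-1}\cong\mathbb R^d$, the *chart of $G$* is $q(z)=(\omega(z),x(z))$, where

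$$\omega(z)=\omega^\star+\frac{z_1}{\sqrt\chi},\qquad x(z)\propto v+\frac{z_1\dot v}{\sqrt\chi}+\sum_{l\ge2}z_lv_l\sqrt{\frac{\beta}{\beta^2-s_l(\omega^\star)^2}},\tag{3}$$

with a positive normalizing factor. We have $\beta\kappa=(\beta^2-s_1^2)+x^*(s_1^2I-G^*G)x$, and the last matrix annihilates $v(\omega)$. Hence

$$\kappa(q(z))=|z|^2+O(|z|^3).\tag{4}$$

By compactness, $\sqrt{\kappa(q)}$ is comparable to the distance from $q$ to $q^\star$ on all of $\mathcal A$. In particular, for stable $\Psi$,

$$\Psi(\omega^\star)v=0\quad\Longrightarrow\quad|\Psi(\omega)x|\le C\|\Psi\|\sqrt{\kappa(q)}.\tag{5}$$

Constants may depend on $G$, $H$ and the model, but not on $T$.

**Definition 2** *A* model *is a $C^2$ map $\theta\mapsto G_\theta$ from a neighborhood of the origin in a Euclidean space into the stable filters, with $G_0=G$ and injective derivative at $0$. The range $\mathcal V$ of this derivative is its* tangent space. *We require that $\Delta\mapsto\Delta(\omega^\star)v$ maps $\mathcal V$ onto $\mathbb C^p$.*

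The last requirement says that the model does not constrain the response to the best arm. It holds whenever $\mathcal V$ contains all two-tap filters.

Let $\mathcal B_T:=\{G_\theta:|\theta|\le T^{-1/5}\}$. In the *model-free* case, let $\mathcal B_T:=\{G^\circ:\|G^\circ-G\|\le T^{-1/5}\}$. When the true system is $G^\circ$, with gain $\beta^\circ$, both (1) and (2) refer to $G^\circ$. We measure an agent by

$$\mathsf R:=\limsup_{T\to\infty}\sup_{G^\circ\in\mathcal B_T}\frac{\mathbb E\{R\}}{\sqrt T},\qquad \mathsf V:=\limsup_{T\to\infty}\sup_{G^\circ\in\mathcal B_T}T\,\mathbb E\{(\hat\beta-\beta^\circ)^2\}.\tag{6}$$

The Cramér–Rao bound for the experiment that plays $q^\star$ throughout is asymptotically $\sigma^2/T$. We therefore call an agent *efficient* if $\mathsf V\le\sigma^2$. The problem is to find all attainable pairs $(\mathsf R,\mathsf V)$ with $\mathsf R<\infty$.

**Remark 1** *On a fixed grid with a unique best arm, a policy with $o(T)$ regret plays that arm $T-o_P(T)$ times. By Anscombe's theorem, the norm of its sample mean is asymptotically normal around the grid maximum, with the Cramér–Rao variance.*

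The answer depends on the perturbations that the best arm cannot see,

$$\mathcal V_0:=\{\Delta\in\mathcal V:\Delta(\omega^\star)v=0\}.$$

Parametrize this space by a linear isomorphism $\delta\mapsto\Delta_\delta$, $\delta\in\mathbb R^k$. A *design* is a finite positive measure $\nu$ on $\mathcal A$. Define the matrix $\Gamma$ and the symmetric matrix $M(\nu)$ by

$$\Gamma\delta:=\nabla_z\,\mathrm{Re}\{a^*\Delta_\delta(\omega(z))x(z)\}\big|_{z=0},\qquad \delta^\top M(\nu)\delta:=\int|H(\omega)^{-1}\Delta_\delta(\omega)x|^2\,d\nu .$$

Thus $\Gamma\delta$ is the first-order displacement of the best arm, and $M(\nu)$ is an information matrix. Let $\mathcal C$ be the closure of the set of pairs $(J,P)$ for which some design satisfies

$$\int\kappa\,d\nu\le J,\qquad M(\nu)\succ0,\qquad \Gamma M(\nu)^{-1}\Gamma^\top\preceq P.\tag{7}$$

The set $\mathcal C$ is convex because matrix inversion is convex. By Carathéodory's theorem, finitely supported designs suffice. A nonzero filter cannot vanish on all arms, so we can fix a design $\nu_0$ with $M(\nu_0)\succeq I$.

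## 3 A JOINT LOWER BOUND ON REGRET AND ESTIMATION ERROR

**Theorem 1** *For every model and every agent with $\mathsf R<\infty$, there is $(J,P)\in\mathcal C$ such that*

$$\mathsf R\ge\tfrac12(J+\operatorname{tr}P),\qquad \mathsf V\ge\sigma^2+\tfrac12\operatorname{tr}P^2.\tag{8}$$

*This holds even if the agent knows the model, its centre $G$, and $H$.*

We first choose coordinates. Take a real-linear map $\alpha\mapsto A_\alpha$ from $\mathbb C^p$ into $\mathcal V$ with $A_\alpha(\omega^\star)v=H(\omega^\star)\alpha$. Its range is a complement of $\mathcal V_0$. Put $\alpha:=H(\omega^\star)^{-1}(G_\theta-G)(\omega^\star)v$, and let $\Delta_\delta$ be the $\mathcal V_0$-component of the linear part of $G_\theta-G$. By the inverse function theorem we may take $\theta=(\alpha,\delta)$, which changes $|\theta|$ by at most a constant factor. Then

$$G_\theta=G+A_\alpha+\Delta_\delta+E_\theta,\qquad \|E_\theta\|\le C|\theta|^2,\qquad E_\theta(\omega^\star)v=0.\tag{9}$$

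Write $\beta_\theta$ and $R_\theta$ for the gain and regret under $G_\theta$. Set $\ell(\alpha):=\mathrm{Re}\{a^*H(\omega^\star)\alpha\}$ and $\eta:=|\alpha|+|\theta|^2$.

Every input defines a design $\mu$ of mass $T$. Let $U(\omega)=\sum_{t\le T}u_te^{-j\omega t}$, place mass $|U(\omega)|^2d\omega/\pi$ at the arm $(\omega,U/|U|)$, and place any remaining mass at $q^\star$. Parseval's identity gives, for every stable $\Psi$,

$$\sum_{t\le T}|(\Psi u)_t|^2\le\int|\Psi(\omega)x|^2\,d\mu.\tag{10}$$

Let $\mathcal U$ be a small fixed ball about $q^\star$ in the chart, and extend the coordinate $z$ by zero outside $\mathcal U$. Define

$$D:=\int\kappa\,d\mu,\qquad \bar z:=\frac1T\int z\,d\mu .$$

By Cauchy–Schwarz, $T|\bar z|^2\le CD$ and $\int\sqrt\kappa\,d\mu\le\sqrt{TD}$.

**Lemma 1** *For all inputs and all small $\theta$,*

$$\beta_\theta=\beta+\ell(\alpha)+\tfrac12|\Gamma\delta|^2+O(\eta|\theta|),\qquad D\le C(R_\theta+T|\theta|^2),\tag{11}$$

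$$\frac{\beta_\theta}{\beta}R_\theta\ge\frac{D-T|\bar z|^2}2+\frac T2|\Gamma\delta-\bar z|^2-C\big(\eta\sqrt{TD}+|\theta|D+T\eta|\theta|\big).\tag{12}$$

*Proof:* Let $\phi_\theta(q):=|G_\theta(\omega)x|^2/(2\beta)$. Expanding the square with (5) and (9) gives, uniformly on $\mathcal A$,

$$\phi_\theta=\frac\beta2-\frac\kappa2+\ell(\alpha)+z^\top\Gamma\delta+O(\eta\sqrt\kappa+|\theta|\kappa+\eta^2).\tag{13}$$

Outside $\mathcal U$ this uses that $\kappa$ is bounded below.

The maximum of $\phi_0$ is unique and nondegenerate. So the maximizer of $\phi_\theta$ lies within $O(|\theta|)$ of $q^\star$, and $\max\phi_\theta-\phi_\theta\ge\kappa/C-C|\theta|^2$. Maximizing (13) over $|z|\le C|\theta|$ and using (4) yields

$$\frac{\beta_\theta^2}{2\beta}=\max\phi_\theta=\frac\beta2+\ell(\alpha)+\frac12|\Gamma\delta|^2+O(\eta|\theta|).$$

This gives the expansion of $\beta_\theta$. By (10),

$$\frac{\beta_\theta}{\beta}R_\theta\ge\int(\max\phi_\theta-\phi_\theta)\,d\mu .$$

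The lower bound on the integrand proves the bound on $D$. Substituting (13) and completing the square proves (12). ∎

The first term in (12) charges the agent only for the spread of its design around $\bar z$. The next lemma shows that only this spread carries information about $\delta$.

**Lemma 2** *If $|\bar z|$ is small enough, there is a design $\tilde\mu$, depending only on $\mu$, with*

$$\int\kappa\,d\tilde\mu\le D-T|\bar z|^2+C|\bar z|D.\tag{14}$$

*Moreover, for every $\delta$ there is an $\alpha$ with $|\alpha|\le C|\bar z||\delta|$ and*

$$\int|H^{-1}(A_\alpha+\Delta_\delta)x|^2\,d\mu\le\delta^\top M(\tilde\mu)\delta+C|\bar z|D|\delta|^2.\tag{15}$$

*Proof:* Move the mass at $q(z)\in\mathcal U$ to $q(z-\bar z)$, and leave the rest in place. By (4) and smoothness,

$$\kappa(q(z-\bar z))-\kappa(q(z))=-2z^\top\bar z+|\bar z|^2+O\big(|\bar z|(|z|+|\bar z|)^2\big).$$

Since $\mu(\mathcal U)\le T$ and $\int(|z|+|\bar z|)^2d\mu\le CD$, integration gives (14).

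Let $f(z):=H(\omega(z))^{-1}\Delta_\delta(\omega(z))x(z)$. It vanishes at $0$ and has $C^2$ norm $O(|\delta|)$. Take $\alpha=-f(\bar z)$. On $\mathcal U$,

$$\begin{aligned}H^{-1}(A_\alpha+\Delta_\delta)x&=f(z)-f(\bar z)+O(|\delta||\bar z||z|)\\&=f(z-\bar z)+O\big(|\delta||\bar z|(|z|+|\bar z|)\big).\end{aligned}$$

Its squared norm is therefore $|f(z-\bar z)|^2+O(|\delta|^2|\bar z|(|z|+|\bar z|)^2)$. Outside $\mathcal U$, adding $A_\alpha$ changes the integrand by at most $C|\delta|^2|\bar z|\kappa$. Integration gives (15). ∎

*Proof of Theorem 1:* Let $L:=\log T$. Give the real coordinates of $\theta$ independent centred Gaussian priors, with standard deviation $T^{-1/4}L$ for $\delta$ and $T^{-1/2}L^2$ for $\alpha$.

*Step 1: linearization.* Let $\mathbb P$ be the joint law of $\theta$ and the data, including the seed, when the prior is conditioned on $\mathcal B_T$ and the system is $G_\theta$. Let $\tilde{\mathbb P}$ be the law under the unconditioned prior and the system $G+A_\alpha+\Delta_\delta$.

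The prior probability of $\mathcal B_T$ tends to one. For fixed $\theta$ in this set, the Kullback–Leibler divergence between the two laws of the data is

$$\tfrac12\,\mathbb E_\theta\Big\{\sum_{t\le T}|(H^{-1}E_\theta u)_t|^2\Big\}\le C|\theta|^4\,\mathbb E_\theta\{D\}=O(T^{-4/5}T^{3/5}),$$

by (5), (9), (10), (11) and $\mathsf R<\infty$. By Pinsker's inequality, the total variation distance between $\mathbb P$ and $\tilde{\mathbb P}$ tends to zero.

We regard $R_\theta$ and $\beta_\theta$ as the same functions of $(\theta,u)$ under both laws, defined arbitrarily off $\mathcal B_T$. Under either law, (11) and Markov's inequality give

$$|\theta|,\ |\bar z|=O_P(T^{-1/4}L),\qquad \eta=O_P(T^{-1/2}L^2),\qquad D=O_P(T^{1/2}L^2).\tag{16}$$

Thus the error term in (12) and the quantity $|\bar z|D$ are $O_P(T^{1/4}L^3)$. The error in the expansion of $\beta_\theta$ is $o_P(T^{-1/2})$.

*Step 2: the posterior.* Under $\tilde{\mathbb P}$, whatever the agent does, the likelihood is proportional to

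$$\exp\Big(-\tfrac12\sum_{t\le T}\big|\big(H^{-1}(y-(G+A_\alpha+\Delta_\delta)u)\big)_t\big|^2\Big).$$

The posterior is therefore Gaussian. By (10), its precision is at most the quadratic form

$$\int|H^{-1}(A_\alpha+\Delta_\delta)x|^2d\mu+TL^{-4}|\alpha|^2+\sqrt TL^{-2}|\delta|^2.\tag{17}$$

The precision $\Lambda$ of the marginal posterior of $\delta$ is obtained by minimizing over $\alpha$. Lemma 2 and (16) give $\Lambda\preceq M(\tilde\mu)+\epsilon_T\sqrt T\,I$, where $\epsilon_T=o_P(1)$ is a positive function of the data. Put

$$\nu_T:=\tilde\mu/\sqrt T+\epsilon_T\nu_0,\qquad J_T:=\int\kappa\,d\nu_T,\qquad P_T:=\sqrt T\,\Gamma\Lambda^{-1}\Gamma^\top.$$

Then $\Lambda\preceq\sqrt T M(\nu_T)$, so $(J_T,P_T)\in\mathcal C$ with probability tending to one.

At $\delta=0$, the form (17) is at most $(T+C\sqrt{TD}+TL^{-4})|\alpha|^2$. Hence the variance of $\ell(\alpha)$ given the data and $\delta$ is at least $(\sigma^2-o_P(1))/T$.

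*Step 3: the two losses.* Enlarging the probability space if necessary, write

$$\Gamma\delta=\tilde{\mathbb E}\{\Gamma\delta\mid\text{data}\}+T^{-1/4}P_T^{1/2}Z,$$

and regress $\ell(\alpha)$ on $Z$ given the data. By (11), (12) and (14),

$$\frac{\beta_\theta R_\theta}{\beta\sqrt T}\ge\tfrac12\big(J_T+|P_T^{1/2}Z+b_T|^2\big)-o_P(1),\tag{18}$$

$$\sqrt T(\beta_\theta-\hat\beta)=\sigma_TZ_0+\tfrac12Z^\top P_TZ+c_T^\top Z+e_T+o_P(1).\tag{19}$$

Here $(Z_0,Z)$ is standard Gaussian and independent of the data. The coefficients $\sigma_T,b_T,c_T,e_T$ are functions of the data, and $\sigma_T\ge\sigma-o_P(1)$ by Step 2.

*Step 4: the limit.* Suppose that $\mathsf V<\infty$; otherwise use only (18). The left sides of (18) and (19) are tight under $\mathbb P$, hence under $\tilde{\mathbb P}$. By the Paley–Zygmund inequality, a Gaussian polynomial of degree at most two exceeds a fixed fraction of the norm of its coefficients, in absolute value, with a fixed probability. All coefficients in (18) and (19) are therefore tight.

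Along a subsequence they converge in law, independently of $(Z_0,Z)$. The limits satisfy $(J_\infty,P_\infty)\in\mathcal C$ and $\sigma_\infty\ge\sigma$ almost surely. Given the coefficients, the limit of (19) has variance $\sigma_\infty^2+\frac12\operatorname{tr}P_\infty^2+|c_\infty|^2$.

Now truncate each loss at a fixed level, use Step 1 to pass between the two laws, take the limit, and let the level grow. Bayes risks under $\mathbb P$ do not exceed the suprema in (6), so

$$\mathsf R\ge\tfrac12\mathbb E\{J_\infty+\operatorname{tr}P_\infty\},\qquad \mathsf V\ge\sigma^2+\tfrac12\mathbb E\{\operatorname{tr}P_\infty^2\}.$$

The mean of $(J_\infty,P_\infty)$ lies in the closed convex set $\mathcal C$, and Jensen's inequality gives (8). ∎

**Remark 2** *The excess error is present in the weak limits of (19). It is therefore not caused by rare large errors.*

## 4 EXPERIMENTS WITH SINUSOIDS

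In this section the true system $G^\circ$ ranges over a ball about $G$ whose radius tends to zero, and all estimates are uniform in $G^\circ$. To *play $(\omega,x)$ for $n$ steps* means to apply $u_t=\sqrt2\,\mathrm{Re}(xe^{j\omega t})$ on a block of $n$ consecutive times and to record

$$X:=\frac{\sqrt2}{n}\sum_{t\in\text{block}}y_te^{-j\omega t}.$$

We allow $x=0$. The system is not reset between blocks.

**Lemma 3** *Suppose that all earlier inputs satisfy $|u_t|\le\sqrt2$, and that $(\omega,x,n)$ is chosen from past data with $n\sin\omega\ge2$. Then*

$$X=G^\circ(\omega)x+\frac{H(\omega)\xi}{\sqrt n}+O\Big(\frac{1+|\xi|+\max_t|w_t|}{n\sin\omega}\Big),\tag{20}$$

*where $(\mathrm{Re}\,\xi,\mathrm{Im}\,\xi)\sim\mathcal N(0,I_{2p})$ is independent of the past. On the block, the input energy is $n|x|^2+O(1/\sin\omega)$, and the energy of $G^\circ u$ is $n|G^\circ(\omega)x|^2+O(1/\sin\omega)$.*

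*Proof:* On the block, $G^\circ u$ differs from $\sqrt2\,\mathrm{Re}(G^\circ(\omega)xe^{j\omega t})$ by a geometrically decaying transient. Also $|\sum e^{-2j\omega t}|\le1/\sin\omega$. These facts give the signal term and both energies.

A delay of $\tau$ steps changes at most $2\tau$ terms of a block sum. Hence

$$\sum(Hw)_te^{-j\omega t}=H(\omega)\sum w_te^{-j\omega t}+O(\max_t|w_t|).$$

Given the past, $\sqrt{2/n}\sum w_te^{-j\omega t}$ is Gaussian, with real covariance $S$ satisfying $|S-I|\le1/(n\sin\omega)$. Multiplying it by $S^{-1/2}$ defines $\xi$. ∎

Our agents play $O(\log^2T)$ blocks and apply zero input for at least $T^{2/5}$ steps. This idle time offsets the error terms in the input energy. If an instruction is undefined, violates the hypothesis of Lemma 3, or would exceed a budget, the agent stops and returns zero. Unplayed blocks receive independent dummy variables $\xi$.

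Let $\mathcal E$ be an event of probability $1-o(T^{-3})$ on which all $|w_t|$ and $|\xi|$ are at most $\log T$. Gaussian tail bounds provide such an event. We will have $R=O(T)$ and $0\le\hat\beta\le T$, so its complement does not affect (6). We write $o_k(1)$ for a variable whose restriction to $\mathcal E$ tends to zero in $L^k$.

**Lemma 4** *Let $\varepsilon:=T^{-0.19}$. Suppose that, on $\mathcal E$, an agent has used $o(T)$ steps, has incurred regret $(J/2+o(1))\sqrt T$, and holds:*

- *a filter $\hat G$ within $\varepsilon$ of $G^\circ$ in $C^3[0,\pi]$, with chart $\hat q$;*
- *a vector $\hat z=o(1)$ with $\hat z=\nabla\gamma(0)+T^{-1/4}(Y+o_4(1))$, where $\gamma(z):=\gamma_{G^\circ}(\hat q(z))$ and $Y\sim\mathcal N(0,P)$ is determined by the past;*
- *a nonnegative number $\hat t=\operatorname{tr}P+o(1)$.*

*Let it play $\hat q(\hat z)$ for the remaining time and return $\hat\beta=\min\{T,\,|X|+\hat t/(2\sqrt T)\}$. Then*

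$$\frac{\mathbb E\{R\}}{\sqrt T}\to\tfrac12(J+\operatorname{tr}P),\qquad T\,\mathbb E\{(\hat\beta-\beta^\circ)^2\}\to\sigma^2+\tfrac12\operatorname{tr}P^2.$$

*Proof:* Apply (4) to $\hat G$. At the origin, $\gamma$ has gradient $O(\varepsilon)$ and Hessian $-I+O(\varepsilon)$, and its third derivatives are bounded nearby. The best arm of $G^\circ$ therefore has coordinate $z^\circ=\nabla\gamma(0)+O(\varepsilon^2)$, and

$$\beta^\circ-\gamma(z)=\tfrac12|z-z^\circ|^2\big(1+O(\varepsilon+|z|)\big).\tag{21}$$

Since $\varepsilon^2=o(T^{-1/4})$, we obtain $\sqrt T(\beta^\circ-\gamma(\hat z))=\frac12|Y|^2+o_2(1)$. The last block has length $T-o(T)$, so Lemma 3 gives the regret.

Linearizing the norm in (20) gives $\sqrt T(|X|-\gamma(\hat z))=\sigma Z_0+o_2(1)$, where $Z_0$ is standard normal and independent of $Y$. Consequently,

$$\sqrt T(\hat\beta-\beta^\circ)=\sigma Z_0-\tfrac12(|Y|^2-\operatorname{tr}P)+o_2(1).$$

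The variance of $|Y|^2$ is $2\operatorname{tr}P^2$, which completes the proof. ∎

## 5 OPTIMALITY OF PROBING AND COMMITTING

We now show that Theorem 1 describes the attainable region exactly.

**Theorem 2** *For every model and every $(J,P)\in\mathcal C$, there is an agent, using the model, $G$ and $H$, with*

$$\mathsf R\le\tfrac12(J+\operatorname{tr}P),\qquad \mathsf V\le\sigma^2+\tfrac12\operatorname{tr}P^2.$$

*Proof:* Both bounds are continuous and monotone in $(J,P)$, and the agent may depend on $T$. By a diagonal argument, it suffices to treat $J=\int\kappa\,d\nu$ and $P=\Gamma M(\nu)^{-1}\Gamma^\top$. Here $\nu$ has positive masses $\nu_i$ at finitely many arms $q_i=(\omega_i,x_i)$, $i\ge1$, with $0<\omega_i<\pi$.

The agent idles for $\lceil T^{2/5}\rceil$ steps. It then plays $q^\star$ for $\lceil T^{3/5}\rceil$ steps, recording $X_\star$, and each $q_i$ for $\lceil\nu_i\sqrt T\rceil$ steps, recording $X_i$. One step at $q^\star$ costs $O(|\theta|^2)=O(T^{-2/5})$, so the regret so far is $(J/2+o(1))\sqrt T$.

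Put $\hat\alpha:=H(\omega^\star)^{-1}(X_\star-G(\omega^\star)v)$. On $\mathcal E$ its error is $O(T^{-3/10}\log T)$. Let $\hat\delta$ minimize

$$\sum_i\nu_i\big|H(\omega_i)^{-1}\big(X_i-(G+A_{\hat\alpha}+\Delta_{\delta})(\omega_i)x_i\big)\big|^2$$

over $\delta$. By (9) and (20), this is a linear Gaussian regression up to errors $o(T^{-1/4})$. Hence $\hat\delta-\delta=T^{-1/4}(Y'+o_4(1))$ with $Y'\sim\mathcal N(0,M(\nu)^{-1})$.

The map $\theta\mapsto\nabla_z\gamma_{G_\theta}(q(z))|_{z=0}$ is $C^2$, and its derivative in $\delta$ at the origin is $\Gamma$. Let $\hat z$ be its value at $(\hat\alpha,\hat\delta)$. Then

$$\hat z-\nabla\gamma(0)=\Gamma(\hat\delta-\delta)+O(T^{-3/10}\log T).$$

Lemma 4 applies with $\hat G=G$, $Y=\Gamma Y'$ and $\hat t=\operatorname{tr}P$. ∎

The smallest regret constant is therefore $\mathsf R^\star:=\min_{\mathcal C}\frac12(J+\operatorname{tr}P)$.

**Corollary 1** *If $\Gamma=0$, some efficient agent has $\mathsf R=0$. If $\Gamma\ne0$, then $\mathsf R^\star>0$, and every agent with $\mathsf R<\infty$ satisfies*

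$$\mathsf V\ge\sigma^2+\frac1{2d}\Big(\mathsf R-\sqrt{\mathsf R^2-(\mathsf R^\star)^2}\Big)^2>\sigma^2.\tag{22}$$

*For $m=1$, equality is attainable at every $\mathsf R\ge\mathsf R^\star$.*

*Proof:* If $\Gamma=0$, then $(0,0)\in\mathcal C$. Otherwise, (5) and (7) give $|\Gamma\delta|^2\le\operatorname{tr}P\cdot\delta^\top M(\nu)\delta\le CJ\operatorname{tr}P\,|\delta|^2$, so $\mathsf R^\star>0$.

Scaling the design shows that $\mathcal C$ is invariant under $(J,P)\mapsto(sJ,P/s)$. Thus $J\operatorname{tr}P\ge(\mathsf R^\star)^2$ on $\mathcal C$, with equality along the orbit of a minimizer. The first bound in (8) now forces $\operatorname{tr}P\ge\mathsf R-\sqrt{\mathsf R^2-(\mathsf R^\star)^2}$, and $\operatorname{tr}P^2\ge(\operatorname{tr}P)^2/d$ gives (22). For $d=1$, Theorem 2 along that orbit gives equality. ∎

Efficiency is thus compatible with $O(\sqrt T)$ regret exactly when the response to the best arm determines, to first order, where the best arm has moved.

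## 6 APPLICATION TO MODEL-FREE GAIN ESTIMATION

The agent of Theorem 2 is tuned to a nominal system. The following algorithm needs only $T$ and positive weights $\lambda_1,\dots,\lambda_m$. Let $d_1=1$ and $d_l=2$ for $l\ge2$, and let $e_l$ be the standard basis vectors.

**Algorithm 1** Model-free gain estimation

1. Set $K=\lceil\log^2T\rceil$, $n_0=\lceil T^{2/5}\rceil$ and $h=T^{-1/6}$.
2. For $i\le K$ and $l\le m$, play $(\pi(i-\frac12)/K,\,e_l)$ for $n_0$ steps. Let $\hat G$ be the real filter with $2K$ taps that interpolates the records.
3. Compute the peak frequency $\hat\omega$, output direction $\hat a$ and chart $\hat q$ of $\hat G$.
4. Play $(\hat\omega,0)$ in $K$ blocks of $n_0$ steps. Set $\hat\sigma^2=\frac{n_0}{2K}\sum|\hat a^*X|^2$, summing over these blocks.
5. For each $l$, play each of $\hat q(\pm he_l)$ for $n_l=\lceil\lambda_l\hat\sigma\sqrt T/(2h^2)\rceil$ steps, recording $X_l^\pm$.
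6. Let $\tilde a$ be the unit vector along $X_1^++X_1^-$, and let $W_l=\tilde a^*(X_l^+-X_l^-)/(2h)$. Set $\hat z_1=\mathrm{Re}\,W_1$ and $\hat z_l=\overline{W_l}$ for $l\ge2$.
7. Play $\hat q(\hat z)$ until time $T$. Return $\hat\beta=\min\{T,\ |X|+\hat\sigma T^{-1/2}\sum_ld_l/(2\lambda_l)\}$.

**Theorem 3** *For every regular $G$ and every $H$ as in (1), Algorithm 1 satisfies*

$$\frac{\mathbb E\{R\}}{\sqrt T}\to\mathsf R_\lambda:=\frac\sigma2\sum_{l=1}^m\Big(\lambda_l+\frac{d_l}{\lambda_l}\Big),$$

$$T\,\mathbb E\{(\hat\beta-\beta^\circ)^2\}\to\mathsf V_\lambda:=\sigma^2\Big(1+\sum_{l=1}^m\frac{d_l}{2\lambda_l^2}\Big),\tag{23}$$

*uniformly over $G^\circ$ in any balls about $G$ whose radii tend to zero.*

*Proof:* We verify the hypotheses of Lemma 4.

The frequencies in step 2 and their negatives form $2K$ equispaced points, so the interpolation is an inverse discrete Fourier transform. On $\mathcal E$, each tap has error $O(T^{-1/5}\log T+r^{2K})$, where the second term accounts for aliasing. Including the neglected tail, the $C^3$ error is $O(K^4T^{-1/5}\log T)\le\varepsilon$ for large $T$.

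By (20), $\hat\sigma^2=|H(\hat\omega)^*\hat a|^2S/(2K)+o(1)$, where $S$ is chi-squared with $2K$ degrees of freedom. Include $\{|S/(2K)-1|\le K^{-1/8}\}$ in $\mathcal E$. This event fails with probability at most $2e^{-K^{3/4}/C}=o(T^{-3})$. Then $\hat\sigma=\sigma+o(1)$ on $\mathcal E$. Steps 2–4 cost $O(Kn_0)=o(\sqrt T)$ in regret.

Step 5 lasts $O(T^{5/6})$ steps. Since $\varepsilon=o(h)$, (21) shows that each step costs $(1+o(1))h^2/2$. The total is $(J/2+o(1))\sqrt T$ with $J=\sigma\sum_l\lambda_l$.

Let $\psi(z):=G^\circ(\hat\omega(z))\hat x(z)$ and $a_0:=\psi(0)/|\psi(0)|$. By (3), the differential of $\psi$ at $0$ has the form $\sum_l\psi_lz_l$, and is complex-linear in $z_l$ for $l\ge2$. Thus $\nabla\gamma(0)$ has components $\mathrm{Re}(a_0^*\psi_1)$ and $\overline{a_0^*\psi_l}$.

Central differences have bias $O(h^2)=o(T^{-1/4})$, and $\tilde a=a_0+O(h^2)$ on $\mathcal E$. Since $2h^2n_l=(1+o(1))\lambda_l\sigma\sqrt T$, (20) gives

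$$W_l=a_0^*\psi_l+T^{-1/4}\big(\sqrt{\sigma/\lambda_l}\,\zeta_l+o_4(1)\big).$$

Here $\zeta_l$ is the component of $(\xi_l^+-\xi_l^-)/\sqrt2$ along $H(\hat\omega)^*a_0$. The real and imaginary parts of the $\zeta_l$ are independent standard normals. Lemma 4 therefore applies with a diagonal $P$ containing $d_l$ copies of $\sigma/\lambda_l$. ∎

For the converse, we need real filters that take a prescribed complex value at the peak without exceeding its norm elsewhere. Let $n^\star$ be the smallest odd positive integer with $\sin(\pi/(2n^\star))\le\sin\omega^\star$.

**Lemma 5** *For every complex matrix $B_0$ with $|B_0|\le1$, there is a real FIR filter $B$ of degree at most $2n^\star$ such that $B(\omega^\star)=B_0$ and $|B(\omega)|\le1$ for all $\omega$.*

*Proof:* Let $c=\sin(\pi/(2n^\star))/\sin\omega^\star$ and $s(\omega)=\sin(n^\star\arcsin(c\sin\omega))$. This is an odd polynomial of degree $n^\star$ in $\sin\omega$, with $|s|\le1$ and $s(\omega^\star)=1$. With $B_1=e^{jn^\star\omega^\star}B_0$, take

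$$B(\omega)=e^{-jn^\star\omega}\Big(\frac{1+s(\omega)}2B_1+\frac{1-s(\omega)}2\overline{B_1}\Big).$$

The bracket is a convex combination of contractions, and $B(-\omega)=\overline{B(\omega)}$. ∎

**Theorem 4** *Let $G$ be regular and rational. There is a space $\mathcal W$ of stable filters, of dimension $2m+2p-1$, with the following property. In every model whose tangent space contains $\mathcal W$, and in the model-free case, every agent with $\mathsf R<\infty$ satisfies $\mathsf R\ge\mathsf R_\lambda$ and $\mathsf V\ge\mathsf V_\lambda$ for some $\lambda\in(0,\infty)^m$. In particular,*

$$\mathsf R^\star=\big(1+\sqrt2(m-1)\big)\sigma,\qquad \min\{\mathsf V:\mathsf R=\mathsf R^\star\}=\Big(1+\frac m2\Big)\sigma^2.\tag{24}$$

*If $G$ and $H$ are FIR filters of degrees $n_G$ and $n_H$, then $\mathcal W$ consists of FIR filters of degree at most $n_G+n_H+4n^\star$.*

*Proof:* The matrix Fejér–Riesz theorem [21] states that a positive semidefinite matrix trigonometric polynomial of degree $n$ equals $Q^*Q$ for a matrix polynomial $Q$ in $e^{-j\omega}$ of degree at most $n$. If the original coefficients are real, stacking the real and imaginary parts of the coefficients of $Q$ gives a real factor.

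Apply this to $(\beta^2I-G^*G)/\beta$ after clearing the denominator of $G$. We obtain a stable real filter $F$ with

$$|F(\omega)x|^2=\kappa(\omega,x)\quad\text{on }\mathcal A.$$

By (3), $F(\omega(z))x(z)=\sum_lf_lz_l+O(|z|^2)$ for some vectors $f_l$. By (4), $|\sum_lf_lz_l|=|z|$ on $\mathbb R\times\mathbb C^{m-1}$, so the $f_l$ are orthonormal over $\mathbb C$.

Use Lemma 5 to choose $B$ such that $B(\omega^\star)$ has rows $f_l^*$. The rows $F_l$ of $BF$ satisfy

$$F_l(\omega(z))x(z)=z_l+O(|z|^2),\qquad \sum_l|F_l(\omega)x|^2\le\kappa(\omega,x).\tag{25}$$

The same lemma gives contractive column filters $b$ and $\tilde b$ with $b(\omega^\star)=H(\omega^\star)^*a/\sigma$ and $\tilde b(\omega^\star)=-jb(\omega^\star)$. Consider the $d$ filters

$$HbF_l\quad(l\ge1),\qquad H\tilde bF_l\quad(l\ge2).$$

They vanish at $q^\star$. For these filters, $\mathrm{Re}\{a^*\Delta x\}$ equals $\sigma\,\mathrm{Re}\,z_l$ and $\sigma\,\mathrm{Im}\,z_l$, respectively, to first order.

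Let $\mathcal W$ be spanned by them and by $2p$ two-tap filters whose responses to $q^\star$ form a real basis of $\mathbb C^p$. Restrict the problem to a submodel with tangent space $\mathcal W$. The $d$ filters are then a basis of $\mathcal V_0$, and in this basis $\Gamma=\sigma I$.

For a design satisfying (7), put $\lambda_l:=\sigma^{-1}\int|F_lx|^2d\nu$. By (25), $J\ge\sigma\sum_l\lambda_l$. The $d_l$ diagonal entries of $M(\nu)$ belonging to the index $l$ are at most $\sigma\lambda_l$. Since $(M^{-1})_{ii}\ge1/M_{ii}$, the corresponding entries of $P$ are at least $\sigma/\lambda_l$.

These inequalities pass to the closure $\mathcal C$, because bounded $J$ and $P$ confine $\lambda$ to a compact subset of $(0,\infty)^m$. Theorem 1 and $\operatorname{tr}P^2\ge\sum_iP_{ii}^2$ now give the first claim.

Finally, $\mathsf R_\lambda$ has the unique minimizer $\lambda_l=\sqrt{d_l}$. Together with Theorem 3, this gives (24). The degree bound follows from the construction. ∎

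**Remark 3** *Other structure can help considerably. Suppose that every $G_\theta$ is symmetric, as in a reciprocal network. Then $\bar a$ is parallel to $v$, so $a^*\Delta(\omega^\star)=0$ on $\mathcal V_0$, and only the first row of $\Gamma$ can be nonzero. Designs concentrated at $q(he_1)$ with $h\to0$ then give $\mathsf R^\star\le\sigma$ for every $m$.*

### 6.1 The value of a model for one input

For $m=1$, the whole effect of a model is captured by one number.

**Corollary 2** *If $m=1$, then $\mathsf R^\star=\rho\sigma$, where*

$$\rho:=\max\Big\{\frac{\mathrm{Re}\{a^*\Delta'(\omega^\star)\}}{\sigma\sqrt\chi}\;:\;\Delta\in\mathcal V,\ \ |H(\omega)^{-1}\Delta(\omega)|^2\le\kappa(\omega)\ \text{ for all }\omega\Big\}\in[0,1].$$

*The best efficiency $\sigma^2/\mathsf V$ of a regret-optimal agent is $2/(2+\rho^2)$.*

*Proof:* The constraint forces $\Delta\in\mathcal V_0$. Let $\mathcal K$ be the closure of $\{M(\nu):\int\kappa\,d\nu\le1\}$. It is convex, and it is compact by (5). The minimax theorem gives

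$$\min_{M\in\mathcal K}\sup_\delta\big(2\Gamma\delta-\delta^\top M\delta\big)=\sup_\delta\Big(2\Gamma\delta-\sup_{\omega\ne\omega^\star}\frac{|H^{-1}\Delta_\delta|^2}{\kappa}\Big)=\rho^2\sigma^2.$$

For $M\succ0$, the inner supremum on the left is $\Gamma M^{-1}\Gamma^\top$. A singular minimizer is handled by adding a vanishing multiple of $\nu_0$. Thus the smallest $P$ with $(1,P)\in\mathcal C$ is $\rho^2\sigma^2$, and scaling gives $\mathsf R^\star=\rho\sigma$. Theorem 3 gives $\rho\le1$, and Corollary 1 gives the efficiency. ∎

### 6.2 An illustrative example

Let $H=1$ and $G(\omega)=1+ce^{-j\omega}-e^{-2j\omega}$ with $c\in\mathbb R$. Then $|G|^2=c^2+4\sin^2\omega$, so

$$\omega^\star=\pi/2,\qquad \beta=\sqrt{c^2+4},\qquad \chi=4/\beta,\qquad a=(2-jc)/\beta.$$

The filter $F=(1+e^{-2j\omega})/\sqrt\beta$ satisfies $|F|^2=\kappa$ and $F'(\omega^\star)=j\sqrt\chi$.

In the three-tap model, $F$ spans $\mathcal V_0$, so $\rho=|c|/\sqrt{c^2+4}$. The five-tap model contains $\Delta=e^{-j\omega}(2-jc\sin\omega)F/\beta$. This filter satisfies $|\Delta|^2\le\kappa$ and $\Delta'(\omega^\star)=a\sqrt\chi$, so $\rho=1$.

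| Prior knowledge | Smallest regret | Best efficiency at that regret |
|---|---|---|
| Three taps, at $c=0$ | $o(\sqrt T)$ | $1$ |
| Three taps, at $c=2$ | $\sqrt{T/2}$ | $4/5$ |
| Five taps, at any $c$ | $\sqrt T$ | $2/3$ |
| None | $\sqrt T$ | $2/3$ |

Two spare taps remove the entire asymptotic advantage of having a model.

## 7 CONCLUSIONS

We have determined the exact asymptotic trade-off between regret and estimation error in gain estimation over a continuum of frequencies. Unless the model lets the best arm reveal its own displacement, no agent with $O(\sqrt T)$ regret is efficient. For a rational system and no model, the trade-off depends only on the number of inputs and the noise level at the peak. An algorithm that knows neither the system nor the noise spectrum attains it.

The results concern a known horizon and a regular peak, and they are asymptotic. The exact region for horizon-free policies such as Thompson Sampling, and for systems with tied or flat peaks, remains open.
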